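# A Short Proof of False Identification Rate Control for Training Data Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who lists the documents used to train a language model needs a bound on the share of wrong entries. Liu, Zeng, Huang and Wei (2026) proposed a procedure for this task, PTDI. Their main theorem states that its false identification rate is asymptotically at most the target level. We give a short, elementary proof of that theorem for the unchanged procedure and every target level. The proof combines a leave-one-out argument with Sperner's theorem, and needs neither positive regression dependence nor bias and variance expansions. It handles the discreteness and dependence of conformal p-values, and it avoids a step of the original argument that we show to be false. We also determine exactly which calibration sizes the theorem allows.

## 1 Introduction

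Copyright claims, privacy audits and benchmark cleaning all rest on lists of items believed to lie in a model's training set. Such a list is useful only if few of its entries are wrong. The expected share of wrong entries is called the false identification rate (FIR).

Liu et al. (2026) build such lists by multiplying conformal p-values by a kernel estimate of the non-member proportion and running the Benjamini–Hochberg (BH) procedure. Their Theorem 3.1 asserts asymptotic FIR control. Their argument, the only one we know of, has four parts:

- the theorem of Benjamini and Yekutieli (2001) on positive regression dependence (PRDS);
- the PRDS property of conformal p-values (Bates et al., 2023);
- bias and variance expansions for the estimator, derived for independent continuous p-values;
- a general principle for inserting a consistent estimator into BH.

In this work, we prove the theorem without any of these. A selected non-member has a tiny effect on the estimator, and a perturbation this small almost never changes the number of selections by much. Each of these two facts takes one short lemma.

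Our contributions are the following.

1. We give a self-contained proof of the theorem (Theorem 3.1). Beyond basic probability, it uses only Sperner's theorem on antichains. Continuity of the p-value density at one point replaces two continuous derivatives.
2. We settle the role of the calibration size, which the original statement leaves open (Proposition 4.1).
3. We show that consistency of the estimator does not by itself give FIR control (Proposition 4.2). The fourth part of the original argument must therefore be replaced.

## 2 Background

**Training data identification.** A trained model assigns each item a real score, and low scores suggest membership in the training set. We observe the scores $Y_1,\dots,Y_n$ of known non-members (the calibration set) and the scores $T_1,\dots,T_m$ of test items. The hidden label $M_j$ is $1$ for a member and $0$ otherwise. A selected set $\mathcal S\subseteq\{1,\dots,m\}$ has false identification proportion and rate

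$$
\mathrm{FIP}=\frac{\#\{j\in\mathcal S:M_j=0\}}{\max(|\mathcal S|,1)},\qquad \mathrm{FIR}_m=\mathbb E[\mathrm{FIP}].
$$

**The PTDI procedure.** The conformal p-values are

$$
p_j=\frac{1+\#\{i:Y_i\le T_j\}}{n+1}.
$$

Given a bandwidth $b>0$ and a constant $\gamma>1$, put $\beta=1/(\gamma b)$. The jackknife-corrected Beta boundary (JKBB) estimate of the non-member proportion is

$$
s=\frac1m\sum_{j=1}^m Z(p_j),\qquad
Z(t)=\frac{\gamma}{\gamma-1}(\gamma\beta+1)t^{\gamma\beta}-\frac1{\gamma-1}(\beta+1)t^{\beta}. \tag{1}
$$

Liu et al. write $\widehat f_{\rm jk}(1)=1-\hat\pi_{\rm bdy}$ for $s$. Taking $\gamma>1$ loses nothing, since $(b,\gamma)$ and $(\gamma b,1/\gamma)$ give the same estimator.

Fix a target level $\alpha\in(0,1)$. For a scale $x$ and a vector $v\in[0,1]^m$, the BH count (Benjamini and Hochberg, 1995) is

$$
R(x,v)=\max\bigl\{k\in\{0,\dots,m\}:\ \#\{j:xv_j\le\alpha k/m\}\ge k\bigr\}. \tag{2}
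$$

PTDI returns $\mathcal S=\{j:sp_j\le\alpha R(s,p)/m\}$. By maximality, $|\mathcal S|=R(s,p)$.

## 3 Our proposed proof

### 3.1 Problem formulation

We condition on the trained model throughout. Let $F_0$ be the distribution function of a non-member score, and put $U_j=F_0(T_j)$. This is the limit of $p_j$ as $n\to\infty$. We allow $n=\infty$, meaning that $p_j=U_j$ and $1/(n+1)=0$.

The following hypotheses are those that Liu et al. use in their theorem and its proof, with the smoothness requirement weakened.

- **(A1) Sampling.** The $Y_i$ are i.i.d. from $F_0$. The pairs $(T_j,M_j)$ are i.i.d. from a fixed law and independent of the $Y_i$. Given $M_j=0$, the score $T_j$ has law $F_0$. We write $\pi_0=\mathbb P(M_j=0)$.
- **(A2) Boundary density.** On some interval $(\lambda,1]$, the variable $U_j$ has a bounded density $f$ that is continuous at $1$, and its density given $M_j=0$ equals $1$.
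- **(A3) Bandwidth.** The constant $\gamma$ is fixed, and $b=b_m$ is a deterministic sequence with $b\to0$ and $mb\to\infty$.

The last clause of (A2) is automatic when $F_0$ is continuous, and it implies $f(1)\ge\pi_0$. Liu et al. place the density assumption on $p_j$. For finite $n$ that variable is discrete, so we place it on the limit $U_j$.

### 3.2 False identification rate control

The proof has three steps.

**The estimator converges.** The two weights in (1) sum to one, and each kernel concentrates at $1$. This gives $s\to f(1)$ with no need for bias cancellation (Lemma A.1).

**One non-member is left out.** We move a non-member from the test set to the calibration set. If it was selected, the move changes $s$ by at most a tiny amount $\delta$. Let $r_-\le r_+$ be the extreme BH counts as the scale varies by $\pm\delta$. The usual leave-one-out bound then holds up to a factor $1+\log(r_+/r_-)$ (Lemma A.2).

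**The extra factor tends to one.** There are many independent ways to swap a calibration score with a non-member test score above the selection range. Each swap moves the estimate by more than $2\delta$. By Sperner's theorem, the estimate is unlikely to land within $\delta$ of any given jump of the BH count (Lemma A.3).

**Theorem 3.1** (Theorem 3.1 of Liu et al., 2026). *Assume (A1)–(A3). Let $n$ be fixed, or let $n=n_m\le\infty$ satisfy $nb\to\infty$. Then for every $\alpha\in(0,1)$,*

$$
\limsup_{m\to\infty}\mathrm{FIR}_m\le\alpha .
$$

The complete proof is Appendix A. The theorem covers each way in which the calibration size appears in the original paper. The statement there lets only $m$ grow. The analysis of the estimator treats the p-values as i.i.d., which is the case $n=\infty$. The experiments take $n$ proportional to $m$.

## 4 Discussion

**The remaining calibration sizes.** Theorem 3.1 omits sequences $n_m$ that vary with $m$ while $nb$ does not tend to infinity. These can be settled too.

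**Proposition 4.1.** *Assume (A1)–(A3).*

*(a) If $nb\to0$, the conclusion of Theorem 3.1 holds.*

*(b) If $nb\to\kappa\in(0,\infty)$, $\pi_0=1$ and $F_0$ is continuous, the conclusion fails for all sufficiently small $\alpha$.*

All our arguments apply along subsequences. Hence the guarantee holds for every model and every level if and only if $nb$ has no limit point in $(0,\infty)$.

**Consistency is not enough.** Proposition B.3 of Liu et al. asserts that any scale $\hat\pi_0$ converging in probability to $\pi_{0,\infty}$ gives $\limsup\mathrm{FIR}_m\le\alpha\pi_0/\pi_{0,\infty}$. Its proof treats the FIP as nondecreasing in the BH level. The selected set does grow with the level, but the FIP can fall, and the assertion fails.

**Proposition 4.2.** *There are a model satisfying (A1) and (A2), with $n=\infty$, and an estimator $\hat\pi_0\to\pi_0$, such that BH at level $\alpha=1/4$ applied to $(\hat\pi_0p_j)_j$ has $\liminf\mathrm{FIR}_m>0.36$.*

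A proof of Theorem 3.1 must therefore use more about $s$ than its limit. In our proof, Lemma A.3 does this. Both propositions are proved in Appendix B, and neither is needed for the theorem.

## 5 Related Work

**Adaptive BH procedures.** Leave-one-out bounds for BH with an estimated null proportion appear in Benjamini, Krieger and Yekutieli (2006) and Blanchard and Roquain (2009). Bates et al. (2023) and Marandon et al. (2024) treat adaptive BH with conformal p-values. The closest result to Lemma A.2 is Theorem 3.1 of Gao and Roquain (2026), and our vector $p'$ is the one in their equation (9). They require an estimator that is either nondecreasing in each p-value or insensitive to p-values below a cap. The JKBB estimator is neither, because $Z$ strictly decreases on most of $[0,1]$. Recent guarantees for data-dependent levels likewise rely on monotonicity (Ramdas, 2026) or on masking (Gao, 2026).

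**Kernel estimators.** Neuvial (2013) proves limit theorems for plug-in BH procedures with kernel estimators. His limit law for the false discovery proportion assumes independent p-values, a concave distribution function and a level above a critical value. Theorem 3.1 makes none of these assumptions.

**Tools.** The logarithm in Lemma A.2 is the harmonic factor of Benjamini and Yekutieli (2001), restricted to a window of counts. The use of Sperner's theorem for anti-concentration is due to Erdős (1945). Lyu and Wang (2026) also bound the chance that a perturbation changes a leave-one-out count, using density bounds in a Gaussian model. What we add is the windowed bound and the swap construction that makes Erdős's argument apply to it.

## 6 Conclusion

Asymptotic FIR control for PTDI follows from three elementary lemmas: convergence of the estimator, a leave-one-out bound and an antichain bound. The argument applies to the actual conformal p-values and to every target level.

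**Limitation and further work.** Like the original analysis, ours takes $b$ deterministic and $\gamma$ fixed. It does not cover the data-driven tuning that Liu et al. use in their implementation. For fixed finite $n$, the theorem holds only because the procedure eventually selects nothing, so the case of substance is $nb\to\infty$.

## A Proofs

We assume (A1)–(A3) and take $m$ large. We also assume $\pi_0>0$, since otherwise $\mathrm{FIR}_m=0$. We use one classical result.

**Sperner's theorem** (Sperner, 1928). *A family of subsets of a $K$-element set, none of which contains another, has at most $\binom K{\lfloor K/2\rfloor}\le 2^K/\sqrt K$ members.*

### A.1 Auxiliary lemmas

**Lemma A.1** (Convergence). *If $nb\to\infty$, then $s\to f(1)$ in probability.*

*Proof.* The weights in (1) sum to one, so it suffices to show that $\frac{a+1}m\sum_jp_j^a\to f(1)$ for $a\in\{\beta,\gamma\beta\}$. Here $a\to\infty$, $a/m\to0$ and $a/n\to0$.

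With $U_j$ in place of $p_j$, the mean tends to $f(1)$, because $(a+1)u^a$ is a probability density on $[0,1]$ that tends to zero uniformly away from $1$. The variance is at most $(a+1)/m$ times the mean, so it tends to zero.

It remains to show, for finite $n$, that $a\,\mathbb E\,d(U_1)\to0$, where $d(u)=\mathbb E\bigl[|p_1^a-u^a|\mid U_1=u\bigr]$. Given $U_1=u$, the variable $(n+1)(1-p_1)$ is $\mathrm{Bin}(n,1-u)$. Since $t\le e^{t-1}$,

$$
\mathbb E[p_1^a\mid U_1=u]\le\exp\bigl\{-n(1-u)(1-e^{-a/(n+1)})\bigr\}\le e^{-a(1-u)/2}\qquad(0<a\le n,\ n\ge3). \tag{3}
$$

Thus $d(u)\le2e^{-a(1-u)/2}$. If $u=1-y/a$ with $y$ fixed, then $a(1-p_1)$ has mean tending to $y$ and variance at most $ay/n\to0$. So $p_1^a$ and $u^a$ both tend to $e^{-y}$, and $d(1-y/a)\to0$. By dominated convergence,

$$
a\,\mathbb E\,d(U_1)\le2ae^{-a(1-\lambda)/2}+(\sup f)\int_0^ad(1-y/a)\,dy\to0.\qquad\blacksquare
$$

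For the next two lemmas, fix $c>\alpha$ and put $q=\alpha/c<1$ and $N=\min(m,n+1)$. Write $\mathbb E_0$ for expectation given $M_1=0$. Call $Y_1,\dots,Y_n,T_1$ the *reference scores*. Set $p'_1=0$, and for $j\ge2$ let $p'_j$ be the fraction of reference scores that are at most $T_j$. When $n=\infty$, fractions of reference scores mean probabilities under $F_0$. Define

$$
s'=\frac1m\sum_jZ(p'_j),\qquad \delta=\frac2N\max_{[0,q]}|Z'|,\qquad r(x)=\max\Bigl\{R\bigl(\max(x,c),p'\bigr),\frac mN\Bigr\}.
$$

The function $r$ is a nonincreasing step function with values in $[m/N,m]$. By (2), it depends only on the entries of $p'$ that are at most $q$. Put $r_-=r(s'+\delta)$ and $r_+=r(s'-\delta)$.

**Lemma A.2** (Leave-one-out bound).

$$
\mathrm{FIR}_m\le\mathbb P(s<c)+\pi_0q\,\bigl(1+\mathbb E_0\log(r_+/r_-)\bigr).
$$

*Proof.* For $j\ge2$ we have $p'_j=p_j-\mathbf 1\{T_j<T_1\}/(n+1)$. So $p'$ arises from $p$ by lowering only entries that are at most $p_1$, and by a total of at most $1+m/(n+1)\le2m/N$.

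Suppose that $s\ge c$ and $1\in\mathcal S$. Then $p_1\le q|\mathcal S|/m\le q$, and therefore $|s-s'|\le\delta$. Every lowered entry was already selected, so the counts in (2) are unchanged for $k\ge|\mathcal S|$, which gives $R(s,p')=|\mathcal S|$. Also $|\mathcal S|\ge\max(1,mp_1)\ge m/N$. Hence $|\mathcal S|=r(s)\in[r_-,r_+]$. It follows that

$$
\frac{\mathbf 1\{s\ge c,\ 1\in\mathcal S\}}{\max(|\mathcal S|,1)}\le\varphi(p_1),\qquad
\varphi(u)=\min\Bigl(\frac1{r_-},\frac q{mu}\Bigr)\mathbf 1\Bigl\{u\le\frac{qr_+}m\Bigr\}.
$$

Given $M_1=0$, the reference scores are i.i.d. and $p'$ is symmetric in them. Since $p_1$ is the normalized rank of $T_1$ among them, $\mathbb P(p_1\le u\mid p',M_1=0)\le u$. For $n=\infty$ the same bound holds by independence. The function $\varphi$ is nonincreasing and determined by $p'$, so

$$
\mathbb E_0[\varphi(p_1)\mid p']\le\int_0^1\varphi(u)\,du=\frac qm\Bigl(1+\log\frac{r_+}{r_-}\Bigr).
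$$

Multiply by $\pi_0$ and sum over the $m$ exchangeable test items. On $\{s<c\}$, use $\mathrm{FIP}\le1$. $\blacksquare$

**Lemma A.3** (Antichain bound). *If $N\to\infty$, then $\mathbb E_0\log(r_+/r_-)=O(N^{-1/2}\log N)$.*

*Proof.* Fix $\max(q,\lambda)<t_0<t_1<t_2<t_3<1$ and a compact interval $J\subset(q,1)$ with $t_0$ and $t_3$ in its interior. Differentiating (1) gives

$$
Z'(t)=-(1+o(1))\,\frac{\beta(\beta+1)}{\gamma-1}\,t^{\beta-1}
$$

uniformly on compact subsets of $[0,1)$. Hence

$$
Z'<0\text{ on }J,\qquad \max_{[0,q]}|Z'|=o\Bigl(\min_J|Z'|\Bigr). \tag{4}
$$

*The swaps.* Call a score *low*, *middle* or *high* if its $F_0$-value lies in $(t_0,t_1]$, $(t_1,t_2]$ or $(t_2,t_3]$, respectively. For $2\le j\le N$, call the pair $(T_j,Y_{j-1})$ *active* if $M_j=0$, one of its scores is low and the other is high. Condition on everything except the order of the scores within each active pair. By (A1), the set $A$ of active pairs in which $T_j$ is the high score is then a uniformly random subset of the active pairs.

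For a small constant $\varepsilon>0$, Chebyshev's inequality for binomial counts shows that the following hold with probability $1-O(1/N)$:

1. There are at least $\varepsilon N$ active pairs.
2. At least $\varepsilon m$ of $T_2,\dots,T_m$, and at least a fraction $\varepsilon$ of the reference scores, are middle.
3. The fractions of reference scores with $F_0$-value at most $t_0$, and at most $t_3$, both lie in $J$.

These conditions do not depend on $A$. Suppose that they hold. By condition 3, for every $A$, each low, middle or high $T_j$ with $j\ge2$ has $p'_j\in J$. The other entries of $p'$ do not depend on $A$. Therefore the function $r$ does not depend on $A$.

Adding a pair to $A$ moves a test score from low to high and a reference score from high to low. No entry of $p'$ decreases. By condition 2, the entry of the moved test score rises by at least $\varepsilon$, and at least $\varepsilon m$ other entries rise by $1/(n+1)$. The total rise is at least $\varepsilon m/N$. By (4), $s'$ falls by at least $(\varepsilon/N)\min_J|Z'|$, which exceeds $2\delta$ for large $m$.

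*The antichain.* For any real $z$, it follows that none of the sets $A$ with $|s'-z|\le\delta$ contains another. By Sperner's theorem, the event $|s'-z|\le\delta$ has conditional probability at most $(\varepsilon N)^{-1/2}$.

The jumps of $\log r$ have total size at most $\log N$, and $\log(r_+/r_-)$ is at most the total size of those within $\delta$ of $s'$. Summing over the jumps, and including the exceptional event,

$$
\mathbb E_0\log(r_+/r_-)\le\bigl((\varepsilon N)^{-1/2}+O(1/N)\bigr)\log N.\qquad\blacksquare
$$

### A.2 The proof of Theorem 3.1

**Case 1: $n$ is fixed and finite.** The fraction of p-values equal to $1$ converges almost surely to $\mathbb P(T_1\ge\max_iY_i\mid Y_1,\dots,Y_n)$. This limit is almost surely positive, because $\pi_0>0$. Now $Z(1)=(\gamma+1)\beta+1\to\infty$, while $Z\to0$ at the other $n$ possible p-values. Thus $s\to\infty$ almost surely. Once $s>n+1$, every scaled p-value exceeds $1$ and $\mathcal S$ is empty. So $\mathrm{FIR}_m\to0$.

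**Case 2: $nb\to\infty$ and $\alpha<f(1)$.** For any $c\in(\alpha,f(1))$, the three lemmas give $\limsup\mathrm{FIR}_m\le\pi_0\alpha/c$. Let $c\uparrow f(1)$ and use $f(1)\ge\pi_0$.

**Case 3: $nb\to\infty$ and $\alpha\ge f(1)$.** Since $f(1)<1$, every $t<1$ close enough to $1$ satisfies $\mathbb P(U_1\le t)>t$. Fix such a $t>\lambda$ and let $k=\#\{j:p_j\le t\}$. By the Glivenko–Cantelli theorem, $\max_j|p_j-U_j|\to0$, so $k/m\to\mathbb P(U_1\le t)$ in probability. By Lemma A.1, with probability tending to one,

$$
k\ge tm\qquad\text{and}\qquad 0<st\le\alpha k/m.
$$

On this event $|\mathcal S|\ge k\ge tm$. The expected number of non-members is $\pi_0m$, so $\limsup\mathrm{FIR}_m\le\pi_0/t$. Let $t\uparrow1$ and use $\pi_0\le f(1)\le\alpha$. $\blacksquare$

## B Proofs for the Discussion

### B.1 The proof of Proposition 4.1

Let $\rho_k$ be the fraction of p-values equal to $1-k/(n+1)$, for $0\le k\le n$. In both parts, $n/m=nb/(mb)\to0$.

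**(a)** By passing to subsequences and using Case 1, we may assume $n\to\infty$. Lemmas A.2 and A.3 with $c=1$ reduce the claim to showing that $s\to\infty$ in probability. Note that $\beta/n\to\infty$. If $p_j<1$, then $p_j\le e^{-1/(n+1)}$, and so $p_j^\beta\le e^{1-\beta/(n+1)}p_j^n$. Hence

$$
s\ge\beta\rho_0-\frac{\beta+1}{\gamma-1}\,e^{1-\beta/(n+1)}\,\frac1m\sum_jp_j^n .
$$

By (3) with $a=n$ and (A2), $\mathbb E\,p_1^n=O(1/n)$. So the mean of the subtracted term tends to zero.

Fix $\eta>0$. With probability at least $1-\eta$, all $F_0(Y_i)$ are at most $1-\eta/n$. Given such a calibration set, $m\rho_0$ is binomial with mean at least $\pi_0\eta m/n\to\infty$. Thus $\beta\rho_0\ge\pi_0\eta\beta/(2n)$ with conditional probability tending to one. This bound tends to infinity, and $\eta$ was arbitrary.

**(b)** Given the calibration set, $m\rho_k$ is $\mathrm{Bin}(m,D_k)$, where $D_0,\dots,D_n$ are the spacings of $n$ uniform points. Therefore

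$$
\mathbb E\bigl[(n+1)^2(\rho_k-D_k)^2\bigr]\le(n+1)/m\to0.
$$

The spacings are jointly distributed as $E_k/(E_0+\dots+E_n)$, for i.i.d. standard exponential variables $E_k$. So any fixed number of the variables $(n+1)\rho_k$ converge jointly in law to the corresponding $E_k$, and each has mean one.

Put $\sigma=1/(\gamma\kappa)$. The coefficient of $(n+1)\rho_k$ in $s$ is

$$
\frac{Z(1-k/(n+1))}{n+1}\ \longrightarrow\ z_k=\frac{\sigma}{\gamma-1}\bigl(\gamma^2e^{-\gamma\sigma k}-e^{-\sigma k}\bigr),
$$

and it is $O(e^{-\sigma k/2})$ uniformly in large $m$. Hence $s$ converges in law to $W=\sum_{k\ge0}z_kE_k$.

Some $z_k$ is negative, and the $E_k$ are independent and unbounded, so $\mathbb P(W<0)>0$. When $s<0$, every item is selected and $\mathrm{FIP}=1$. Thus $\liminf\mathrm{FIR}_m\ge\mathbb P(W<0)$, a positive number that does not depend on $\alpha$. $\blacksquare$

### B.2 The proof of Proposition 4.2

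Let $\pi_0=1/2$, let non-member scores be uniform on $[0,1]$, and give every member the score $1/3$. The event $B=\{\min_jp_j\le1/(3m)\}$ has probability tending to $1-e^{-1/6}$. Set

$$
\hat\pi_0=\tfrac12+m^{-1/4}\ \text{ on }B,\qquad \hat\pi_0=\tfrac12-m^{-1/4}\ \text{ off }B.
$$

Let $G_m$ be the empirical distribution function of the p-values. BH selects everything up to the largest p-value $t$ with $G_m(t)\ge4\hat\pi_0t$. Uniformly for $t\ge1/3$, we have $G_m(t)=(1+t)/2+O_P(m^{-1/2})$. On that range $(1+t)/2\le2t$, with equality at $t=1/3$. So the following hold outside an event of vanishing probability.

- On $B$, the BH inequality holds at the smallest p-value and fails for all $t\ge1/3$. The selected set is nonempty and contains no member, so $\mathrm{FIP}=1$.
- Off $B$, the inequality holds at $t=1/3$. So $\mathrm{FIP}\ge\frac{1/6}{1/6+1/2}-o_P(1)=\frac14-o_P(1)$.

Therefore $\liminf\mathrm{FIR}_m\ge1-\frac34e^{-1/6}>0.36$. $\blacksquare$
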